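\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A short solution of the variational problem for threshold policies of inertial thermal loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the staggering of identical air conditioners that share an intermittent wind supply. Sharma, Xie and Kumar formulate the choice of thermostat thresholds as a quadratic variational problem over distribution functions. They argue from Pontryagin's principle that the optimum is the Euler--Lagrange curve with its dips flattened by an equal-area rule. We give a short and complete proof, assuming integrable coefficients, an almost everywhere positive weight and an absolutely continuous discomfort function. Optimality takes two identities, and the flattened curve is constructed by minimizing functions of one variable. The proof streamlines the known method of working with quantiles, and uses neither optimal control nor convex envelopes. If the curve leaves $[0,1]$, it has to be truncated after flattening; truncating first can give the wrong answer.

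We then minimize the same functional exactly over populations of $N$ loads. For three comfort levels and nonnegative coefficients, we replace the fixed-point iteration of Sharma, Xie and Kumar by a formula. Throughout, their cost functional is taken as given.
\end{abstract}

\section{Introduction}
Thermal loads can store wind energy by cooling while the wind blows. When many of them follow the same wind, however, they also tend to return to the grid together. Sharma, Xie and Kumar \cite{sxk} spread out this demand by giving each load its own temperature threshold. The aggregator chooses only the distribution $u$ of the thresholds, and never observes a temperature.

The main result of \cite{sxk}, obtained in its Sections III-C and III-D, identifies the distribution that minimizes a continuum cost $J[u]$. The Euler--Lagrange equation yields a curve $u_{EL}$ that need not be monotone. The optimum $\mathcal P[u_{EL}]$ follows this curve except on certain intervals, where it equals a weighted mean of the curve. This is the result we prove. The centralized control problems in the first part of \cite{sxk}, including the three theorems quoted there from earlier work, are not treated.

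Three routes to such a result are known. The first, taken in \cite{sxk}, makes $u$ the state of a control system and analyzes the costate. This gives necessary conditions, and treats the jumps of the optimum informally.

The second route is known as isotonic regression \cite{barlow} or ironing \cite{myerson}, \cite{toikka}. One removes the weight by a change of variable, forms a convex envelope, shows that it is affine off its contact set, and verifies a projection inequality by Stieltjes integration by parts. A recent concise account of the unweighted case is \cite[Lemma 3.1]{siburg}. The bounds $0\le u\le 1$ then need a further step.

The third route, which is the closest to ours, optimizes the inverse of $u$ pointwise. It goes back to Goldman, Leland and Sibley \cite{gls}, and N\"oldeke and Samuelson \cite{ns} used it to characterize optimal flat stretches without control theory. Jordan, M\"uhlemann and Ziegel \cite{jmz} use it for finite data, and connect it to pooling through min--max formulas and the pool-adjacent-violators algorithm. Augias \cite{augias} connects it to ironing, for much more general objectives, through concave envelopes.

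Our proof streamlines the third route, and we claim no new optimization principle. Lemma~\ref{lem:rank} is the change of variable of \cite{gls}, \cite{ns}, and Lemma~\ref{lem:order} is the simplest case of monotone comparative statics \cite{topkis}. Both are proved here in a few lines. The saving is in the link with the flattened curve. The single identity \eqref{eq:key} shows that each quantile of that curve is optimal on its own, which deals with jumps, endpoint conditions and truncation at once. In the other direction, the vanishing of a derivative at a minimum shows that the curve exists. No envelope, min--max formula, pooling induction or compactness argument in a function space is needed.

Section II states the problem and the theorem. Section III gives the proof, and applies it to finite populations and to additional comfort and wind levels. Section IV concludes.

\section{Threshold policy, cost and flattening}

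\subsection{Loads and optimization criterion}
In the model of \cite{sxk}, a load warms at rate $h$ and can be cooled at rate $c$. The wind is either on or off, and the upper comfort limit switches between $\Theta_1$ and $\Theta_2$. Without wind, a load with threshold $z$ warms until it meets $z$ or the comfort limit, and then draws grid power $h$. Above the limit it draws $h+c$.

Write $\Theta$ for the highest comfort limit. Let $\mathcal U$ be the set of right-continuous distribution functions of probability measures on $[0,\Theta]$. Atoms are allowed, so the boundary conditions read $u(0-)=0$ and $u(\Theta)=1$. The problem posed in \cite[Section III-C]{sxk} is to minimize
\begin{align}
J[u]={}&\int_0^\Theta\big[(hu)^2D_1+(h+c-cu)^2D_2\big]\,dz\nonumber\\
&+\gamma\int_{[0,\Theta]}\Phi\,du .\label{eq:source}
\end{align}
Here $\Phi(z)$ is the mean discomfort of a load with threshold $z$. The functions $-D_1$ and $-D_2$ are the derivatives in $z$ of the probabilities that this load rests at $z$ and at $\Theta_1$. Expanding the squares gives
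\begin{equation}
J[u]=J_0+\int_0^\Theta(wu^2-2ru)\,dz+\gamma\int_{[0,\Theta]}\Phi\,du,
\label{eq:J}
\end{equation}
where $w=h^2D_1+c^2D_2$, $r=c(h+c)D_2$ and $J_0$ is a constant.

We work with any functional of the form \eqref{eq:J} that satisfies
\begin{itemize}
\item[(A)] $w$ and $r$ are integrable, $w>0$ almost everywhere, and $\Phi$ is absolutely continuous.
\end{itemize}
The argument of \cite{sxk} also takes $w>0$ and integrates $\Phi'$. The Euler--Lagrange curve is
\[
u_{EL}=\frac{\gamma\Phi'+2r}{2w},
\]
and $u_{EL}w$ is integrable by (A).

Our statements concern $J$. We do not assert that \eqref{eq:source} is the exact long-run cost of the stochastic model. For example, without wind and at the lower limit, one load can be warming below $\Theta_1$ while another is being cooled above it. Their total draw $h+c$ is not among the cases counted in \cite[Section III-B]{sxk}.

\subsection{The flattened curve and the nature of the optimum}
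Call a nondecreasing function $p:(0,\Theta)\to\mathbb R$ a \emph{flattening} of $u_{EL}$ if there are disjoint open intervals, the \emph{flats}, with two properties. Outside the flats, $p=u_{EL}$ almost everywhere. On each flat $(a,b)$, $p$ is a constant $\kappa$ such that
\begin{equation}
\begin{gathered}
\int_a^z(u_{EL}-\kappa)w\ge0\quad\text{for }a\le z\le b,\\
\text{with equality at }z=b.
\end{gathered}
\label{eq:flat}
\end{equation}
This includes the construction of \cite[Section III-D]{sxk}, in which $u_{EL}$ lies first above and then below $\kappa$ on each flat, with equal weighted areas. It also allows a flat to cover several dips, and allows infinitely many dips.

For $s\in\mathbb R$ and $z\in[0,\Theta]$ define
\[
F_s(z)=\gamma\Phi(z)+2\int_z^\Theta(sw-r).
\]
This function is jointly continuous, and absolutely continuous in $z$. Outside one null set that does not depend on $s$,
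\begin{equation}
F_s'(z)=2\big(u_{EL}(z)-s\big)w(z),\qquad w(z)>0.
\label{eq:slope}
\end{equation}
For $u\in\mathcal U$ and $0<s<1$, let $Z_u(s)=\min\{z:u(z)\ge s\}$ be the threshold of the load of rank $s$. Then
\begin{equation}
Z_u(s)\le z\iff s\le u(z).
\label{eq:switch}
\end{equation}

\begin{thm}\label{thm:main}
Assume \textup{(A)}.

\textup{(a)} Let $p$ be a flattening of $u_{EL}$. Put $u^*(\Theta)=1$ and
\[
u^*(z)=\min\{1,\max\{0,p(z+)\}\},\qquad 0\le z<\Theta.
\]
Then $Z_{u^*}(s)$ minimizes $F_s$ for every $s\in(0,1)$, and $u^*$ is the unique minimizer of $J$ over $\mathcal U$.

\textup{(b)} A flattening exists. If $Z(s)$ is any minimizer of $F_s$ for each $s\in\mathbb R$, then $p(z)=\sup\{s:Z(s)\le z\}$ is one.
\end{thm}

We write $u^*=\mathcal P_w[u_{EL}]$, adding the weight to the notation of \cite{sxk}. Part (a) is the optimality claim of \cite{sxk}. Part (b) shows that the curve it refers to is available for every $u_{EL}$.

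One correction is needed when $u_{EL}$ leaves $[0,1]$. In \cite{sxk} the curve is truncated before it is flattened, and the two operations do not commute. Take $\Theta=1$ and $w=1$, with $u_{EL}=2$ on $(0,\frac14)$ and $u_{EL}=0$ elsewhere. The constant $\frac12$ is a flattening, and hence gives the unique optimum. Truncating first leads to the constant $\frac14$.

\section{Optimal thresholds, one rank at a time}

\subsection{Evaluating the cost by rank}
\begin{lem}\label{lem:rank}
Under \textup{(A)}, every $u\in\mathcal U$ satisfies
\[
J[u]=J_0+\int_0^1F_s\big(Z_u(s)\big)\,ds .
\]
\end{lem}
\begin{proof}
By \eqref{eq:switch}, $Z_u$ carries the uniform measure on $(0,1)$ to $du$, so $\int\Phi\,du=\int_0^1\Phi(Z_u(s))\,ds$. By \eqref{eq:switch} and Fubini's theorem, the other integral in \eqref{eq:J} is
\[
\int_0^\Theta\!\!\int_0^{u(z)}\!\!2(sw-r)\,ds\,dz
=\int_0^1\!\!\int_{Z_u(s)}^\Theta\!\!2(sw-r)\,dz\,ds .
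\]
Adding the two terms gives the claim.
\end{proof}

\subsection{Optimality of the flattened curve}
\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The equality in \eqref{eq:flat} gives $\int_a^b|p|w\le\int_a^b|u_{EL}|w$ on each flat, so $pw$ is integrable. Put $\lambda(z)=\int_0^z(u_{EL}-p)w$. A whole flat contributes zero to this integral. Hence $\lambda=0$ outside the flats, and $\lambda\ge0$ everywhere by \eqref{eq:flat}.

Fix $s\in(0,1)$ and let $y=Z_{u^*}(s)$. Then $p<s$ to the left of $y$ and $p\ge s$ to the right. So $y$ lies in no flat, and $\lambda(y)=0$. By \eqref{eq:slope}, for every $z\in[0,\Theta]$,
\begin{equation}
F_s(z)-F_s(y)=2\lambda(z)+2\int_y^z(p-s)w .
\label{eq:key}
\end{equation}
Both terms on the right are nonnegative, whether $z\ge y$ or $z<y$. Thus $y$ minimizes $F_s$, and Lemma~\ref{lem:rank} gives $J[u]\ge J[u^*]$ for all $u\in\mathcal U$.

Finally, $J$ is $\int wu^2$ plus an affine functional. Distinct members of $\mathcal U$ differ on an interval, so $J$ is strictly convex on $\mathcal U$ and its minimizer is unique.
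\end{proof}

\subsection{Construction of the flattened curve}
\begin{lem}\label{lem:order}
Let $G$ and $H$ be absolutely continuous on $[0,\Theta]$, with $G'>H'$ almost everywhere. If $a$ minimizes $G$ and $b$ minimizes $H$, then $a\le b$.
\end{lem}
\begin{proof}
We have $G(a)-H(a)\le G(b)-H(b)$, and $G-H$ is strictly increasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Minimizers $Z(s)$ exist by continuity, and $Z$ is nondecreasing by \eqref{eq:slope} and Lemma~\ref{lem:order}. Since $F_s(z)=F_0(z)+2s\int_z^\Theta w$ with $F_0$ bounded, $Z(s)$ tends to $0$ as $s\to-\infty$ and to $\Theta$ as $s\to\infty$. So $p$ is finite and nondecreasing on $(0,\Theta)$.

For $\kappa\in\mathbb R$ put $a_\kappa=Z(\kappa-)$ and $b_\kappa=Z(\kappa+)$. The definition of $p$ gives
\[
a_\kappa<z<b_\kappa\ \Longrightarrow\ p(z)=\kappa\ \Longrightarrow\ a_\kappa\le z\le b_\kappa .
\]
The nonempty intervals $(a_\kappa,b_\kappa)$ are therefore disjoint, and we take them as the flats. By joint continuity, $a_\kappa$ and $b_\kappa$ both minimize $F_\kappa$. In view of \eqref{eq:slope}, this gives \eqref{eq:flat}.

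A point $z\in(0,\Theta)$ outside the flats equals $a_\kappa$ or $b_\kappa$ for $\kappa=p(z)$, so it is an interior minimizer of $F_\kappa$. Unless $z$ is in the null set excluded in \eqref{eq:slope}, we get $F_\kappa'(z)=0$, that is, $u_{EL}(z)=\kappa=p(z)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The remaining subsections are applications.

\subsection{Optimization for finitely many loads}
The continuum limit is introduced in \cite{sxk} to avoid the ordering constraints on $N$ thresholds. For the functional $J$, these constraints cause no difficulty. The solution below amounts to rounding $u^*$ to multiples of $1/N$, as in integer-valued isotonic regression \cite{gk}.

\begin{cor}
Assume \textup{(A)}, and let $s_k=(2k-1)/(2N)$. Among the empirical distributions of $N$ thresholds, $J$ is minimized by $Z_k=Z_{u^*}(s_k)$, $k=1,\dots,N$.
\end{cor}
\begin{proof}
If $u$ is the empirical distribution of $Z_1\le\dots\le Z_N$, then $Z_u=Z_k$ on $(\frac{k-1}N,\frac kN)$. Since $F_s$ is affine in $s$, Lemma~\ref{lem:rank} gives
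\[
J[u]=J_0+\frac1N\sum_{k=1}^NF_{s_k}(Z_k).
\]
The stated thresholds are ordered, and each minimizes its own term by Theorem~\ref{thm:main}(a).
\end{proof}

\subsection{Extension to three comfort levels}
Now let $\Theta=\Theta_3$, and let $\Theta_2$ be the middle limit. In \cite[Section III-E]{sxk} the value $u(\Theta_2)$ is frozen at a parameter $v$. The Euler--Lagrange curve is then $(f-vd)/w$, where, in the notation used there,
\begin{align*}
w&=h^2D^z+c^2(D^{\Theta_1}+D^{\Theta_2}),\\
f&=\tfrac\gamma2\Phi'+c(h+c)(D^{\Theta_1}+D^{\Theta_2}),\\
d&=c(h+c)D^{\Theta_2}.
\end{align*}
Put $u_v=\mathcal P_w[(f-vd)/w]$. Lemmas 3 and 4 of \cite{sxk} concern a bisection scheme for the equation $u_v(\Theta_2)=v$, which flattens a new curve at every step. The solution can instead be read off from one flattening with a different weight. The hypothesis on $d$ below holds with $K=(h+c)/c$ when $D^z$, $D^{\Theta_1}$ and $D^{\Theta_2}$ are nonnegative.

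\begin{cor}
Let $f,d,w$ be integrable, with $w>0$ and $0\le d\le Kw$ almost everywhere for some constant $K$. Put $\tilde u=\mathcal P_{w+d}[f/(w+d)]$. Then $v=\tilde u(\Theta_2)$ is the unique solution of $u_v(\Theta_2)=v$.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main}(a), $Z_{u_v}(s)$ minimizes a primitive of $f-vd-sw$, and $Z_{\tilde u}(t)$ minimizes a primitive of $f-td-tw$. Take $v=\tilde u(\Theta_2)$, $s\in(0,1)$ and $t=v+(s-v)/(K+2)$. The second integrand minus the first is
\[
(t-v)\big[(K+1)w-d\big],
\]
which has the sign of $s-v$ almost everywhere. Lemma~\ref{lem:order} and \eqref{eq:switch} give
\begin{align*}
Z_{u_v}(s)&\ge Z_{\tilde u}(t)>\Theta_2\quad\text{if }s>v,\\
Z_{u_v}(s)&\le Z_{\tilde u}(t)\le\Theta_2\quad\text{if }s<v.
\end{align*}
Hence $u_v(\Theta_2)=v$ by \eqref{eq:switch}.

Suppose $v<v'$ were two solutions, and choose $v<s<s'<v'$. Then \eqref{eq:switch} gives $Z_{u_{v'}}(s')\le\Theta_2<Z_{u_v}(s)$. This contradicts Lemma~\ref{lem:order}, because $f-vd-sw>f-v'd-s'w$ almost everywhere.
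\end{proof}

The corollary computes the fixed point sought in \cite{sxk}. We do not claim that this fixed point minimizes the three-level cost, since freezing $v$ ignores the derivative of that cost with respect to $u(\Theta_2)$.

\subsection{Extension to several wind levels}
With two comfort levels, an intermediate wind level adds to \eqref{eq:source} a term of the form $\int_0^\Theta\beta^2(1-u)^2\hat D\,dz$. For the ternary model of \cite[Section III-F]{sxk}, $\beta=c/2$. Such a term adds $\beta^2\hat D$ to both $w$ and $r$, and changes $J_0$. The cost keeps the form \eqref{eq:J}, so Theorem~\ref{thm:main} applies whenever the new coefficients satisfy (A).

\section{Conclusion}
Under assumption (A), the threshold cost of Sharma, Xie and Kumar is an average of one-variable costs, one for each rank in the population. The flattened Euler--Lagrange curve, truncated to $[0,1]$, minimizes all of them at once. Its flat pieces arise from ties between two minimizers, and elsewhere the Euler--Lagrange equation is the first-order condition at a minimum. We leave open the optimization of the exact stochastic cost, including the states in which some loads warm while others are being cooled.

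\end{document}
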